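# Distributionally Robust Optimal Regularizers: Exact Forms and Sharp Existence Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, O'Reilly and Soh proposed choosing a regularizer by minimizing the worst-case expected gauge of a unit-volume star body over a Wasserstein ball. Their main theorem removes the inner maximization, but keeps the body as an unknown and does not say whether a solution exists. Under the same hypotheses, we show that all minimizing sequences converge to a single star set, with a quantitative bound. For norm costs and superlinear costs we also eliminate the body. This leaves a convex program with one nonlinear constraint, whose solutions give the optimal gauge by an explicit formula. We then study when this gauge belongs to a star body. For the cost $\|x-y\|^p$ on $\mathbb R^d$ with $p>1$, it does whenever
$$\int_1^\infty t^{p-2}\,\mathbb E_P\big[\|x\|\mathbf 1\{\|x\|>t\}\big]^{p/(d-1)}\,dt<\infty ,$$
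and this condition is necessary for data on a ray. In particular, a finite $p$-th moment guarantees a solution exactly when $p\ge d-1$. We also find the sharp tail condition for each Hölder exponent below one, and prove stability under shifts of the data distribution.

## 1 Introduction

A regularizer encodes which solutions of an inverse problem are plausible. When it is fitted to data from a rich class of functions, it can overfit. Among continuous positively homogeneous regularizers, for instance, an empirical distribution has no optimal one, because the unit level sets degenerate into spikes through the samples. Leong, O'Reilly and Soh [10] proposed Distributionally Robust Optimization (DRO) as a remedy, and left the exact form of the resulting regularizer as an open problem. This paper addresses the following questions:

> *What is the distributionally robust optimal regularizer, and for which data does robustness prevent it from degenerating?*

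### 1.1 The Robust Regularization Problem

Let $P$ be a distribution on $\mathbb R^d$ with $d\ge2$, let $C$ be a transport cost, and let $\epsilon>0$. Write $\Pi$ for the set of probability measures $\pi$ on $\mathbb R^d\times\mathbb R^d$ with first marginal $P$ and $\int C\,d\pi\le\epsilon$. Their second marginals form the Wasserstein ball $\mathcal Q$. With $\|\cdot\|_K$ denoting the gauge of $K$, the problem of [10] is
$$V:=\inf\{J(K):K\text{ a star body},\ \operatorname{vol}(K)=1\},\qquad J(K):=\sup_{Q\in\mathcal Q}\mathbb E_Q\|y\|_K. \tag{1}$$

### 1.2 Our Contributions

In Section 3 we strengthen the main theorem of [10]. Theorem 3.2 identifies a star set $\hat K$ to which every minimizing sequence of (1) converges. For norm costs and superlinear costs, it removes $K$ from the optimization and gives a formula for the gauge of $\hat K$. For data with $N$ atoms, this is an exact convex program in $N+1$ variables.

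Section 4 contains our main results. Existence was shown in [10] only for norm costs. Theorem 4.1 gives the sharp tail condition for existence for every power $p>1$ of every norm. Thus robustness does not always prevent degeneration: for quadratic costs, finite variance guarantees a minimizer if and only if $d\le3$. Theorem 4.6 gives the corresponding thresholds for Hölder continuity.

In Section 5 we work out exact forms. For the quadratic Euclidean cost, the optimal body is a union of ellipsoids with a common focus. For data uniform on the signed basis vectors, the optimal regularizer is a multiple of $\|y\|_2-\kappa\|y\|_\infty$.

### 1.3 Related Work

**Optimal regularization.** For $\epsilon=0$ and sufficiently regular densities, Leong, O'Reilly, Soh and Chandrasekaran [9] solved (1) using Lutwak's dual mixed volume inequality [11]. The closest work to ours is [10], recalled in Section 3.1. More recently, Metya, Leong and Soh [12] proved existence, uniqueness and quadratic growth for the non-robust problem over convex bodies. Newman and Leong [13] studied how rescaling data along rays changes the non-robust optimizer.

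**Optimization over Wasserstein balls.** Duality for a fixed loss is developed in [1, 3], and compactness of Wasserstein balls in [17]. Solving a robust problem through a least favorable distribution is classical [5]. Carlsson, Behroozi and Mihic [2], followed by Vargas and Velasco [16], optimized nonlinear functionals of a density over a Wasserstein ball with a discrete center, and obtained finitely parametrized solutions. Section 3 is similar in spirit.

**Regularity theory.** Section 4 borrows two ideas from elliptic equations. One is to study the sets where a function is touched by paraboloids of increasing opening, as in Savin [14]. The other is to obtain pointwise bounds by summing over dyadic scales, as in Kilpeläinen and Malý [6]. We use no results from those papers.

## 2 Preliminaries

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with unit sphere $S$. All balls and distances refer to this norm. Let $\sigma(E):=\operatorname{vol}([0,1]E)$ be the cone measure on $S$. A star set $K$ is described by a measurable radial function $\rho_K:S\to[0,\infty]$, and its gauge is the positively homogeneous extension of $1/\rho_K$. It is a *star body* if $\rho_K$ is finite, positive and continuous. For star sets of finite volume,
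$$\operatorname{vol}(K)=\int\rho_K^d\,d\sigma,\qquad \operatorname{vol}(K\triangle L)=\int|\rho_K^d-\rho_L^d|\,d\sigma .$$
Let $\mathcal F$ be the convex set of positive continuous functions $f$ on $S$ with $\int f^{-d}d\sigma\le1$.

Radial projection onto the Euclidean sphere is bi-Lipschitz on $S$, and it makes $\sigma$ comparable to surface measure. Hence a cap of radius $r\le1$ in $S$ has measure comparable to $r^{d-1}$. So does the set of directions of a ball of radius $r$ contained in the annulus $\mathcal A:=\{1/2\le\|v\|\le2\}$. Integrating over small caps shows that, for $u\in S$ and $L<\infty$,
$$0\le f(v)\le L\|v-u\|\ \text{ for all }v\in S\quad\Longrightarrow\quad\int f^{-d}d\sigma=\infty. \tag{2}$$

A distribution $Q$ with finite first moment defines a measure on $S$ by
$$\mu_Q(E):=\mathbb E_Q\big[\|y\|\,\mathbf 1\{y\neq0,\ y/\|y\|\in E\}\big].$$
Then $\mathbb E_Qf=\int f\,d\mu_Q$ for positively homogeneous $f\ge0$.

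Write the Lebesgue decomposition of a finite measure $\mu$ on $S$ as $\mu=\rho_\mu^{d+1}\sigma+\mu^\perp$. Let $L_\mu$ be the star set with radial function $\rho_\mu$, and put
$$\Phi(\mu):=\operatorname{vol}(L_\mu)^{(d+1)/d}<\infty .$$
If $\Phi(\mu)>0$, let $K_\mu$ be the unit-volume dilate of $L_\mu$.

We need a form of Lutwak's inequality for measures, with a remainder term. Earlier stability versions of the dual inequalities are due to Gardner and Vassallo [4].

**Lemma 2.1.** *Let $\mu$ be a finite measure on $S$.*

*(i) Suppose $\Phi(\mu)>0$. Let $f:S\to[0,\infty)$ be universally measurable with $v:=\int f^{-d}d\sigma\le1$, and let $K$ be the unit-volume dilate of the star set with gauge $f$. Then*
$$\int f\,d\mu\ \ge\ v^{-1/d}\,\Phi(\mu)\exp\Big(\frac{\operatorname{vol}(K\triangle K_\mu)^2}{2d}\Big)+\int f\,d\mu^\perp .$$

*(ii) $\Phi(\mu)=\inf_{f\in\mathcal F}\int f\,d\mu$.*

*Proof.* (i) The functions $a=\rho_{K_\mu}^d$ and $b=\rho_K^d$ are probability densities with respect to $\sigma$. By Jensen's inequality,
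$$\int f\rho_\mu^{d+1}d\sigma=v^{-1/d}\Phi(\mu)\int\Big(\frac ab\Big)^{1/d}a\,d\sigma\ge v^{-1/d}\Phi(\mu)\exp\Big(\frac1d\int a\log\frac ab\,d\sigma\Big).$$
Pinsker's inequality $\int a\log(a/b)\,d\sigma\ge\frac12(\int|a-b|\,d\sigma)^2$ gives the claim.

(ii) The infimum is at least $\Phi(\mu)$ by (i). For the reverse bound, fix $\delta\in(0,1)$. Set $f=\delta$ on a $\sigma$-null set carrying $\mu^\perp$, and let $f$ be $1/\rho_\mu$ truncated to $[\delta,1/\delta]$ elsewhere. Then
$$\Big(\int f\,d\mu\Big)\Big(\int f^{-d}d\sigma\Big)^{1/d}\le\big(\operatorname{vol}(L_\mu)+\delta\mu(S)\big)\big(\operatorname{vol}(L_\mu)+\delta^d\sigma(S)\big)^{1/d}.$$
Approximate $f$ in $L^1(\mu+\sigma)$ by continuous functions with values in $[\delta,1/\delta]$. The left side converges along this approximation and is unchanged by rescaling. Normalize the approximants to lie in $\mathcal F$ with unit volume, and let $\delta\to0$. ∎

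## 3 The Distributionally Robust Optimal Star Set

Throughout, we make the assumptions of [10, Theorem 3.2]: $\mathbb E_P\|x\|<\infty$, and $C:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ is lower semicontinuous and vanishes exactly on the diagonal. We exclude the vacuous case $V=\infty$. Equivalently, we assume $\sup_{Q\in\mathcal Q}\mathbb E_Q\|y\|<\infty$.

### 3.1 Motivation

Our starting point is the following result, which [10] derives from [1, Theorem 1].

**Theorem 3.1** ([10, Theorem 3.2 and its proof]). *For every star body $K$,*
$$J(K)=\inf\Big\{s\epsilon+\int\lambda\,dP:\ s\ge0,\ \lambda\in L^1(P),\ \lambda(x)+sC(x,y)\ge\|y\|_K\ \text{ for all }x,y\Big\}.$$
*Hence $V$ is the infimum of this objective over all feasible $(K,s,\lambda)$ with $\operatorname{vol}(K)\le1$.*

We take $\lambda$ to be Borel with values in $[0,\infty]$. This does not change the infimum, since feasibility forces $\lambda\ge0$ and we may set $\lambda=\infty$ on a $P$-null set.

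This program has an unknown body and a continuum of constraints, even for atomic $P$. One would like to replace $\|y\|_K$ by $\inf_x[\lambda(x)+sC(x,y)]$. The difficulty, noted in [10, Section 3.4.2], is that this function need not be homogeneous. We use its largest homogeneous minorant instead:
$$f_{s,\lambda}(y):=\inf_{x\in\mathbb R^d,\ t>0}\frac{\lambda(x)+sC(x,ty)}{t}. \tag{3}$$
This function is finite, nonnegative and positively homogeneous. It is universally measurable, because its strict sublevel sets are projections of Borel sets. It need not be the gauge of a star body, however, so the substitution needs justification.

### 3.2 Eliminating the Body via Convex Duality

Consider the program
$$\min_{s\ge0,\ \lambda\ge0}\ s\epsilon+\int\lambda\,dP\qquad\text{s.t.}\qquad\int f_{s,\lambda}^{-d}\,d\sigma\le1. \tag{4}$$
It is convex, since $f_{s,\lambda}(u)$ is concave in $(s,\lambda)$ and $a\mapsto a^{-d}$ is convex and decreasing.

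Call $C$ *superlinear* if for every $\eta>0$ there is $a_\eta$ such that
$$\|y\|\le\eta\, C(x,y)+a_\eta(1+\|x\|)\quad\text{for all }x,y.$$
The costs $\|x-y\|^p$ with $p>1$ are superlinear. For superlinear costs and norm costs, $V<\infty$ holds automatically. Let $\mathcal M$ be the weak-* closure of $\{\mu_Q:Q\in\mathcal Q\}$.

**Theorem 3.2.**

*(a) We have $V=\max_{\mu\in\mathcal M}\Phi(\mu)>0$. Up to null sets, $\hat K:=K_{\hat\mu}$ is the same for all maximizers $\hat\mu$. Every unit-volume star body $K$ satisfies*
$$J(K)\ge V\exp\Big(\frac{\operatorname{vol}(K\triangle\hat K)^2}{2d}\Big). \tag{5}$$
*In particular, (1) has at most one minimizer.*

*(b) Suppose $C$ is superlinear or $C(x,y)=\|x-y\|$. Then the minimum in (4) is attained and equals $V$. For every solution $(s,\lambda)$, the function $f=f_{s,\lambda}$ equals the gauge of $\hat K$ almost everywhere. If $f$ is continuous and positive on $S$, then $\{f\le1\}$ is the minimizer of (1). This always holds for the norm cost.*

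*(c) Suppose $C$ is superlinear. Then there is $\hat\pi\in\Pi$, with second marginal $\hat Q$, such that $\Phi(\mu_{\hat Q})=V$ and every solution of (4) satisfies*
$$f(y)=\lambda(x)+sC(x,y)\quad\hat\pi\text{-a.s.},\qquad \mu_{\hat Q}=Vf^{-(d+1)}\sigma+\mu_{\hat Q}^\perp,\qquad\int f\,d\mu_{\hat Q}^\perp=0. \tag{6}$$

By (c), the least favorable distribution $\hat Q$ maximizes the volume of its associated star set over the Wasserstein ball, and $\hat K$ is a dilate of that set.

*Proof of Theorem 3.2.* **Step 1: part (a).** The set $\mathcal M$ is convex and weak-* compact. The pairing $\int f\,d\mu$ is linear and continuous in each argument. Sion's minimax theorem [15] allows the infimum and maximum of such a pairing to be exchanged over two convex sets, one of which is compact. With Lemma 2.1(ii), it gives
$$V=\inf_{f\in\mathcal F}\max_{\mu\in\mathcal M}\int f\,d\mu=\max_{\mu\in\mathcal M}\Phi(\mu).$$

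To see that $V>0$, let $m$ be the uniform distribution on the unit ball, and choose $N\ge\epsilon$ with $(P\otimes m)\{C\le N\}>0$. Start from the measure $(\epsilon/N)\mathbf 1\{C\le N\}\,P\otimes m$, and place the unused mass of $P$ on the diagonal. This gives an element of $\Pi$. Its second marginal $Q$ has a nonzero absolutely continuous part, so $\Phi(\mu_Q)>0$.

For any maximizer $\hat\mu$ we have $J(K)\ge\int\|u\|_K\,d\hat\mu$, so Lemma 2.1(i) gives (5). Hence every minimizing sequence converges to $K_{\hat\mu}$ in symmetric difference, and this set does not depend on $\hat\mu$. Star bodies that agree up to a null set are equal, which gives uniqueness.

**Step 2: program (4) has a feasible point of value at most $V$.** By Theorem 3.1 there are feasible triples $(K_k,s_k,\lambda_k)$ with $\operatorname{vol}(K_k)=1$ whose objective values tend to $V$. The sequence $s_k$ is bounded because $\epsilon>0$. Using (5), pass to a subsequence along which $s_k\to s$ and $\rho_{K_k}\to\rho_{\hat K}$ almost everywhere.

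Put $\lambda=\liminf_k\lambda_k$. Fatou's lemma gives $s\epsilon+\int\lambda\,dP\le V$. For all $x$, $u$ and $t>0$,
$$t\|u\|_{K_k}\le\lambda_k(x)+s_kC(x,tu).$$
Taking lower limits gives $\|u\|_{\hat K}\le f_{s,\lambda}(u)$ at every $u$ where the radial functions converge. Thus $\int f_{s,\lambda}^{-d}d\sigma\le1$.

**Step 3: continuous gauges and the norm cost.** Let $(s,\lambda)$ be feasible in (4), and suppose $f=f_{s,\lambda}$ is continuous and positive on $S$. Then $K=\{f\le1\}$ is a star body of volume at most one. Since $f(y)\le\lambda(x)+sC(x,y)$,
$$V\le\operatorname{vol}(K)^{1/d}J(K)\le J(K)\le s\epsilon+\int\lambda\,dP .$$
If the right side equals $V$, then $K$ has unit volume and solves (1), so it agrees with $\hat K$ by (5).

For the norm cost, $f$ is a finite-valued infimum of $s$-Lipschitz functions. It is therefore Lipschitz, and it is positive on $S$ by (2). Together with Step 2, this proves (b) for the norm cost.

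**Step 4: superlinear costs.** For $\pi\in\Pi$,
$$\mathbb E_\pi\big[\|y\|\mathbf 1\{\|y\|>R\}\big]\le\eta\epsilon+a_\eta\,\mathbb E_\pi\big[(1+\|x\|)\mathbf 1\{\|y\|>R\}\big].$$
The law of $x$ is fixed, and $\pi\{\|y\|>R\}=O(1/R)$ uniformly in $\pi$. So $\|y\|$ is uniformly integrable over $\Pi$. The set $\Pi$ is tight, and it is weakly closed because $C$ is lower semicontinuous. Hence $\Pi$ is compact, and uniform integrability makes $\pi\mapsto\mu_Q$ continuous on it. It follows that $\mathcal M=\{\mu_Q:Q\in\mathcal Q\}$.

Choose $\hat\pi\in\Pi$ with $\Phi(\mu_{\hat Q})=V$. By Lemma 2.1(i), every feasible point of (4) satisfies
$$s\epsilon+\int\lambda\,dP\ge\int\big(\lambda(x)+sC(x,y)\big)\,d\hat\pi\ge\int f\,d\mu_{\hat Q}\ge V.$$
With Step 2, this shows that the minimum is attained and equals $V$. At a solution, all three inequalities are equalities. The second gives the first identity in (6). By Lemma 2.1(i), the third forces $\int f^{-d}d\sigma=1$, $f=\|\cdot\|_{\hat K}$ almost everywhere, and $\int f\,d\mu^\perp_{\hat Q}=0$. This proves the remaining claims. ∎

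*Remark.* Part (b) needs some restriction on the cost. Let $P=\delta_0$ and let $(u_k)$ be dense in $S$. Set $C(0,ku_k)=k$ for all $k$, and $C(x,y)=2\|x-y\|$ at all other pairs. This cost is lower semicontinuous. Moving mass $\epsilon/k$ to $ku_k$ shows that $J(K)=\epsilon\max_S\|\cdot\|_K$, so $V=\epsilon\sigma(S)^{1/d}$. On the other hand, $\lambda(0)=0$ and $\lambda=\infty$ elsewhere give $f_{s,\lambda}=2s$ almost everywhere on $S$. So (4) has value at most $V/2$.

### 3.3 Stability under Distributional Shifts

Without robustness, nearby distributions can have very different optimal bodies [10, Section 3.1]. Inequality (5) rules this out for the robust problem.

**Corollary 3.3.** *Let $C(x,y)=\|x-y\|^p$ with $p\ge1$, and let $W_p$ be the corresponding Wasserstein metric. Any two distributions $P,P'$ with finite first moments satisfy*
$$\operatorname{vol}(\hat K_P\triangle\hat K_{P'})^2\le2dp\,\epsilon^{-1/p}\,W_p(P,P').$$

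*Proof.* Assume $W_p(P,P')<\infty$, and put $\gamma=(1+\epsilon^{-1/p}W_p(P,P'))^p$. If $W_p(P',Q)^p\le\epsilon$, then $W_p(P,Q)^p\le\gamma\epsilon$. The mixture $\gamma^{-1}Q+(1-\gamma^{-1})P$ therefore lies in the ball around $P$. Since gauges are nonnegative, $J_{P'}\le\gamma J_P$, and by symmetry $J_P\le\gamma J_{P'}$.

Without loss of generality, $V_{P'}\le V_P$. Applying (5) for $P$ along a minimizing sequence for $P'$ gives $\operatorname{vol}(\hat K_P\triangle\hat K_{P'})^2\le2d\log\gamma$. Now use $\log(1+a)\le a$. ∎

## 4 Existence and Regularity of the Optimal Regularizer

In this section $C(x,y)=\|x-y\|^p$ with $1<p<\infty$. We write
$$M(t):=\mathbb E_P\big[\|x\|\mathbf 1\{\|x\|>t\}\big].$$

### 4.1 Existence of Minimizers

**Theorem 4.1.** *Let $\epsilon>0$, and consider the condition*
$$\int_1^\infty t^{p-2}M(t)^{p/(d-1)}\,dt<\infty. \tag{7}$$

*(a) If (7) holds, then (1) has a unique minimizer. Its gauge is $f_{s,\lambda}$ for any solution $(s,\lambda)$ of (4).*

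*(b) If (7) fails and $P$ is supported on a ray from the origin, then $\hat K$ is unbounded, even after removing any null set. In this case (1) has no minimizer.*

Every law of $\|x\|$ can be realized on a ray. So (7) is exactly the condition on that law which guarantees a minimizer.

**Corollary 4.2.** *Let $q\ge1$ and $q_*:=1+(d-1)(p-1)/p$. Problem (1) has a minimizer for every $P$ with finite $q$-th moment if and only if either $q>q_*$, or $q=q_*$ and $p\ge d-1$. In particular, a finite $p$-th moment suffices if and only if $p\ge d-1$.*

The idea behind Theorem 4.1 is as follows. In (3), a data point at distance $t$ can create a spike of angular width about $t^{-(p-1)/p}$. By (6), the directions served by data beyond distance $t$ have measure $O(M(t))$. From any such direction we can therefore step a distance $O(M(t)^{1/(d-1)})$ to a direction served by closer data. A well-chosen step raises the gauge by only $O(t^{p-1}M(t)^{p/(d-1)})$. Condition (7) says that these increments are summable over dyadic $t$.

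We make this precise in three lemmas. Fix a solution $(s,\lambda)$ of (4), let $f=f_{s,\lambda}$, and let $\hat\pi$ be as in Theorem 3.2(c). Constants $c$ may depend on $P$, $\epsilon$, $p$, the normed space and this solution, and may change from line to line.

We have $s>0$, since $s=0$ would give $f\equiv0$. The function $f$ is upper semicontinuous, as an infimum of continuous functions. Using one point with $\lambda(x)<\infty$ in (3) shows that $f\le A\|\cdot\|$ for some $A<\infty$. Finally, (3) and (6) show that
$$y\ \text{ maximizes }\ z\mapsto f(z)-s\|z-x\|^p\qquad\text{for }\hat\pi\text{-a.e. }(x,y). \tag{8}$$

**Definition.** A point $u\in\mathbb R^d$ is a *contact point of order* $\tau>0$, with center $w$, if
$$f(v)\le f(u)+s\tau^{p-1}\big(\|v-w\|^p-\|u-w\|^p\big)\qquad\text{for all }v\in\mathbb R^d. \tag{9}$$
Let $G_t$ be the set of contact points of order at most $t$, and let $S_0:=S\cap\bigcup_tG_t$.

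If $(x,y)$ satisfies (8), then by homogeneity $y/\tau$ is a contact point of order $\tau$, with center $x/\tau$, for every $\tau>0$.

The first lemma bounds $f$ near a contact point.

**Lemma 4.3.** *Let $u\in G_t$.*

*(i) For all $v\in\mathbb R^d$, we have $f(v)^{1/p}\le f(u)^{1/p}+(st^{p-1})^{1/p}\|v-u\|$.*

*(ii) For every $r>0$ there is an open ball of radius $r$, lying within distance $2r$ of $u$, on which $f\le f(u)+st^{p-1}r^p$.*

*Proof.* Let $\tau\le t$ and $w$ be as in (9), and put $\gamma=(s\tau^{p-1})^{1/p}$.

(i) Taking $v=w$ in (9) gives $b:=f(u)-\gamma^p\|u-w\|^p\ge0$. By Minkowski's inequality, the function $v\mapsto(b+\gamma^p\|v-w\|^p)^{1/p}$ is $\gamma$-Lipschitz. It dominates $f^{1/p}$ and agrees with it at $u$.

(ii) If $\|u-w\|\le r$, take the ball centered at $w$. Otherwise, center the ball at the point of $[u,w]$ at distance $r$ from $u$. On this ball $\|v-w\|\le\|u-w\|$, so $f\le f(u)$. ∎

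The second lemma shows that balls avoiding $G_t$ are small.

**Lemma 4.4.** *The set $S_0$ is dense in $S$, and $f>0$ on $S_0$. Moreover, there are constants $c_0,t_0$ with the following property. If $t\ge t_0$, and $U\subset\mathcal A$ is an open ball of radius $r$ with $U\cap G_t=\emptyset$ and $f\le a$ on $U$, then*
$$r^{d-1}\le c_0\,a^{d+1}M(t/4).$$

*Proof.* By (6), $\mu_{\hat Q}\ge VA^{-(d+1)}\sigma$. So every nonempty open subset of $S$ contains the direction of some $y\ne0$ satisfying (8), and this direction is a contact point. If $f$ vanished at a point of $S_0$, then Lemma 4.3(i) and (2) would contradict $\int f^{-d}d\sigma=1$.

Let $E\subset S$ be the set of directions of $U$. Since $f\le2a$ on $E$, (6) gives
$$\mu_{\hat Q}(E)\ge V(2a)^{-(d+1)}\sigma(E)\ge c\,a^{-(d+1)}r^{d-1}.$$

Now let $(x,y)$ satisfy (8), with $y$ having its direction in $E$. Write $y=\tau v$ with $v\in U$. Then $v$ is a contact point of order $\tau$, so $\tau>t$ and $\|y\|>t/2$. Comparing with $z=x$ in (8) gives $s\|x-y\|^p\le f(y)\le A\|y\|$. Since $p>1$, this forces $\|x-y\|\le\|y\|/2$ once $t_0$ is large. Hence $\|x\|\ge\|y\|/2>t/4$, and so $\mu_{\hat Q}(E)\le2M(t/4)$. ∎

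The third lemma passes from contact points of arbitrary order to contact points of bounded order.

**Lemma 4.5.** *Let $m_k>0$ satisfy $M(2^{k-2})\le m_k^{d-1}$ for $k\ge0$, and suppose that*
$$\Theta_j:=\sum_{k\ge j}2^{k(p-1)}m_k^p<\infty.$$
*Then there are $c$ and $j_0$ such that, for all $j\ge j_0$ and $u\in S_0$, some $u'\in G_{2^j}$ satisfies*
$$f(u')\le(1+c\,\Theta_j)f(u),\qquad 2^{j(p-1)}\|u'-u\|^p\le c\,\Theta_jf(u). \tag{10}$$

*Proof.* Since $(d-1)/p<d+1$, we can choose $c_1$ with
$$(c_1a^{1/p})^{d-1}>c_0(2a)^{d+1}\qquad\text{for all }a\in(0,A].$$
Put $a=f(u)\in(0,A]$, $r_k=c_1a^{1/p}m_k$ and $e_k=s2^{(k+1)(p-1)}r_k^p$. For $k\ge j$ we have $m_k\le\Theta_j^{1/p}2^{-k(p-1)/p}$. Therefore
$$\sum_{k\ge j}2r_k\le c\,(a\Theta_j)^{1/p}2^{-j(p-1)/p},\qquad\sum_{k\ge j}e_k\le c\,a\Theta_j. \tag{11}$$
Choose $j_0$, independent of $u$, so that $2^{j_0}\ge t_0$ and, for $j\ge j_0$, these sums are at most $1/2$ and $a$ respectively.

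Take $\ell\ge j$ with $u\in G_{2^\ell}$, and set $u_\ell=u$. For $k=\ell-1,\dots,j$ we construct $u_k\in G_{2^k}$ with
$$\|u_k-u_{k+1}\|\le2r_k,\qquad f(u_k)\le f(u_{k+1})+e_k.$$
Given $u_\ell,\dots,u_{k+1}$, Lemma 4.3(ii) supplies an open ball $U$ of radius $r_k$, within distance $2r_k$ of $u_{k+1}$, on which $f\le f(u_{k+1})+e_k$. By the choice of $j_0$, we have $U\subset\mathcal A$ and $f\le2a$ on $U$. If $U$ were disjoint from $G_{2^k}$, Lemma 4.4 would give
$$r_k^{d-1}\le c_0(2a)^{d+1}m_k^{d-1}<r_k^{d-1}.$$
So we may choose $u_k\in U\cap G_{2^k}$. By (11), the point $u'=u_j$ satisfies (10). ∎

*Proof of Theorem 4.1.* Since $M$ is nonincreasing, (7) is equivalent to
$$\sum_{k\ge0}2^{k(p-1)}M(2^k)^{p/(d-1)}<\infty. \tag{12}$$

**Part (a).** Apply Lemma 4.5 with $m_k=\max\{M(2^{k-2})^{1/(d-1)},2^{-k}\}$. Write $h=f^{1/p}$ and $L_j=(s2^{j(p-1)})^{1/p}$. For $u\in S_0$, $v\in\mathbb R^d$ and $j\ge j_0$, Lemma 4.3(i) and (10) give
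$$h(v)\le h(u')+L_j\|u'-u\|+L_j\|v-u\|\le(1+\delta_j)h(u)+L_j\|v-u\|,$$
where $\delta_j=c\Theta_j+(sc\Theta_j)^{1/p}\to0$.

Any $u\in S$ is a limit of points $u_i\in S_0$, and $\limsup_ih(u_i)\le h(u)$ by upper semicontinuity. Hence
$$h(v)\le(1+\delta_j)h(u)+L_j\|v-u\|\qquad\text{for all }u,v\in S. \tag{13}$$
It follows that $|h(u)-h(v)|\le\delta_jA^{1/p}+L_j\|u-v\|$ for every $j\ge j_0$, so $f$ is continuous on $S$. If $f(u)=0$ for some $u\in S$, then (13) and (2) contradict $\int f^{-d}d\sigma=1$. So $f$ is positive on $S$, and Theorem 3.2 completes the proof.

**Part (b).** Let $P$ be supported on $\{te:t\ge0\}$ with $e\in S$. Suppose that $\hat K$ is bounded up to a null set. By (5), this holds whenever (1) has a minimizer. We will prove (12).

For some $a>0$ we have $f\ge a$ almost everywhere on $S$. The set $\{u\in S:f(u)<a\}$ is open and null, hence empty. Now (6) gives $\mu_{\hat Q}^\perp=0$ and $\mu_{\hat Q}\le c\,\sigma$.

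For $t>0$ define
$$g(t):=\max_{z\in\mathbb R^d}\big[f(z)-st^{p-1}\|z-e\|^p\big]\ge f(e).$$
The maximum is attained, because $f$ is upper semicontinuous and grows at most linearly. Let $z_k$ be a maximizer for $t=2^k$, and put $r_k=\|z_k-e\|$. Testing $g(2^{k-1})$ with $z_k$ gives
$$g(2^{k-1})-g(2^k)\ge s(1-2^{1-p})\,2^{k(p-1)}r_k^p .$$
The left side telescopes, so
$$\sum_{k\ge0}2^{k(p-1)}r_k^p<\infty. \tag{14}$$
In particular, $r_k\le1/2$ for large $k$.

If $z$ is a maximizer for some $t>2^k$, then adding the optimality inequalities for $z$ and $z_k$ gives
$$\big(t^{p-1}-2^{k(p-1)}\big)\big(r_k^p-\|z-e\|^p\big)\ge0.$$
Thus $\|z-e\|\le r_k$.

Now let $(te,y)$ satisfy (8), with $t>2^k$ and $k$ large. Then $y/t$ is a maximizer for $t$, so $\|y/t-e\|\le r_k$. Hence $\|y\|\ge t/2$, and $y/\|y\|$ lies in the cap $E_k$ of radius $2r_k$ around $e$. Integrating against $\hat\pi$ gives
$$M(2^k)\le2\mu_{\hat Q}(E_k)\le c\,r_k^{d-1}. \tag{15}$$
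Together, (14) and (15) imply (12). ∎

*Proof of Corollary 4.2.* Put $b_k=2^{k(q_*-1)}M(2^k)$, so that (12) reads $\sum_kb_k^{p/(d-1)}<\infty$. If $P$ has a finite moment of order $q>q_*$, then $b_k$ decays geometrically. Also,
$$\sum_kb_k=\mathbb E_P\Big[\|x\|\sum_{k\ge0:\,2^k<\|x\|}2^{k(q_*-1)}\Big]\le c\,\mathbb E_P\|x\|^{q_*}.$$
So a finite moment of order $q_*$ suffices when $p\ge d-1$.

For the converse, put mass proportional to $2^{-kq_*}k^{-(d-1)/p}$ at $2^ke$ for each $k\ge1$. Then $b_{k-1}^{p/(d-1)}\ge c/k$, so no minimizer exists. This distribution has finite moments of all orders below $q_*$, and also of order $q_*$ when $p<d-1$.

The last assertion follows from $p-q_*=(p-1)(p-d+1)/p$. ∎

### 4.2 Hölder and Lipschitz Regularity

For norm costs the optimal gauge is always Lipschitz. For $p>1$ its regularity depends on the tails of $P$. Define
$$q(\alpha):=1+\frac{(d-1)(p-1)}{p-\alpha},$$
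so that $q(0)=q_*$ and $q(1)=d$.

**Theorem 4.6.**

*(a) If $0<\alpha<1$ and $P(\|x\|>t)=O(t^{-q(\alpha)})$, then the optimal gauge is $\alpha$-Hölder on $S$.*

*(b) If $P(\|x\|>t)=O(t^{-q})$ for some $q>d$, then the optimal gauge is Lipschitz.*

*(c) Conversely, let $0<\alpha\le1$ and let $P$ be supported on a ray from the origin. If (1) has a minimizer whose gauge is $\alpha$-Hölder on $S$, then $P(\|x\|>t)=O(t^{-q(\alpha)})$.*

*Proof.* **Parts (a) and (b).** Let $q$ be the assumed tail exponent and put $\beta=(q-1)/(d-1)$. Then $\beta>(p-1)/p$ and $M(t)=O(t^{-(d-1)\beta})$. By Theorem 4.1, $f$ is continuous and is the optimal gauge.

Apply Lemma 4.5 with $m_k=c2^{-\beta k}$ and $j=\lfloor\log_2t\rfloor$. For all large $t$ and all $u\in S_0$, we obtain $u'\in G_t$ with
$$\|u'-u\|\le ct^{-\beta},\qquad f(u')\le f(u)+ct^{p-1-p\beta}. \tag{16}$$

For $r>0$ define
$$\Lambda(r):=\sup_{u\in S,\ v\in\mathbb R^d}\frac{f(v)-f(u)}{\max\{\|v-u\|,r\}},\qquad D(r):=\Big(\frac{\Lambda(r)}{sp}\Big)^{1/(p-1)}.$$
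These quantities are finite, because $f\le A\|\cdot\|$, and they are nonincreasing in $r$. By continuity, the supremum may be restricted to $u\in S_0$. By homogeneity,
$$f(v)-f(z)\le\Lambda(r)\max\{\|v-z\|,r\|z\|\}\qquad\text{for }z\ne0. \tag{17}$$

We claim that there are $c$ and $\eta_0\in(0,1)$ such that
$$D(r)\le(1+c\eta)\big(D(2r)+7\eta^{-1/\beta}r^{1-1/\beta}\big)\qquad\text{for }0<r\le\tfrac1{10},\ 0<\eta\le\eta_0. \tag{18}$$

To prove this, take $t=(\eta r)^{-1/\beta}$ and $u\in S_0$. For small $\eta_0$, (16) gives
$$\|u'-u\|\le c\eta r\le r,\qquad f(u')-f(u)\le c\eta r\,(tr)^{p-1}.$$
Let $\tau\le t$ and $w$ be an order and a center for $u'$, and put $b=\|u'-w\|$.

Suppose $b>4r$, and let $z\in[u',w]$ be at distance $4r$ from $u'$. Then $1/2\le\|z\|\le3/2$. By (17) and (9),
$$4r\,\Lambda(2r)\ge f(u')-f(z)\ge s\tau^{p-1}\big(b^p-(b-4r)^p\big)\ge4r\,sp\,\big(\tau(b-4r)\big)^{p-1}.$$
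Hence $\tau b\le D(2r)+4tr$. This bound also holds trivially when $b\le4r$.

Now let $\|v-u\|\le2r$, so that $\|v-u'\|\le3r$. By (9),
$$f(v)-f(u')\le sp\,(\tau b+3tr)^{p-1}\|v-u'\|\le sp\,\big(D(2r)+7tr\big)^{p-1}(1+c\eta)\max\{\|v-u\|,r\}.$$
Adding the bound on $f(u')-f(u)$ gives the same estimate for $f(v)-f(u)$, with a larger $c$. Pairs with $\|v-u\|>2r$ contribute at most $\Lambda(2r)$ to $\Lambda(r)$. Since $tr=\eta^{-1/\beta}r^{1-1/\beta}$, this proves (18).

In case (a), $\beta=(p-1)/(p-\alpha)<1$. Fix $\eta\le\eta_0$ with $1+c\eta<2^{1/\beta-1}$. Iterating (18) over dyadic scales gives $D(r)=O(r^{1-1/\beta})$, that is, $\Lambda(r)=O(r^{\alpha-1})$. Taking $r=\|u-v\|$ gives the Hölder bound.

In case (b), $\beta>1$. Take $\eta=\eta_0r^\gamma$ with $\gamma=(\beta-1)/2$. Then (18) gives
$$D(r)\le(1+cr^\gamma)\big(D(2r)+cr^{\gamma/\beta}\big).$$
Both error terms are summable over dyadic scales. So $D$ stays bounded as $r\to0$, and $f$ is Lipschitz by (17).

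**Part (c).** By Theorem 4.1, condition (7) holds and the optimal gauge is $f$. By homogeneity, $f$ is $\alpha$-Hölder near $e$ in $\mathbb R^d$. With $z_k$ and $r_k$ as in the proof of Theorem 4.1(b), for large $k$ we have
$$s2^{k(p-1)}r_k^p\le f(z_k)-f(e)\le c\,r_k^\alpha .$$
Thus $r_k\le c2^{-k(p-1)/(p-\alpha)}$, and (15) gives $M(t)=O(t^{1-q(\alpha)})$. Finally, $P(\|x\|>t)\le M(t)/t$. ∎

## 5 Illustrations

**Example 1: Empirical measures.** Let $P=\sum_{i=1}^Nw_i\delta_{x_i}$ and $C(x,y)=\|x-y\|^p$ with $p\ge1$. Setting $\lambda=\infty$ away from the atoms preserves the objective of (4) and can only increase $f_{s,\lambda}$. So (4) is a convex program in the variables $s,\lambda_1,\dots,\lambda_N$. By Theorems 3.2, 4.1 and 4.6, the unique optimal regularizer is the Lipschitz function
$$f(y)=\min_{1\le i\le N}\ \inf_{a>0}\ a\big(\lambda_i+s\|x_i-y/a\|^p\big).$$
Each inner infimum is a partial minimum of a perspective function, and hence is convex in $y$. The optimal body is therefore a union of $N$ convex bodies.

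**Example 2: Quadratic cost.** Let $C(x,y)=\|x-y\|_2^2$, and suppose (7) holds. Minimizing over $t$ in (3) gives
$$f(y)=2s\inf_{x:\,\lambda(x)<\infty}\Big(\sqrt{\|x\|_2^2+\lambda(x)/s}\ \|y\|_2-\langle x,y\rangle\Big). \tag{19}$$
Since $f>0$ on $S$, we have $\lambda>0$. Each term is then the gauge of an ellipsoid of revolution with a focus at the origin and axis along $x$. Envelopes of such ellipsoids are also used in reflector design [7].

**Example 3: Sparse vectors and rank-one matrices.** Keep the quadratic cost. Let $P$ be the invariant probability measure on the orbit $\mathcal O$ of a unit vector under a compact group of orthogonal maps. Put $h_{\mathcal O}(y)=\max_{x\in\mathcal O}\langle x,y\rangle$ and
$$Z(\kappa)=\Big(\int(1-\kappa h_{\mathcal O})^{-d}\,d\sigma\Big)^{1/d}.$$
Then the optimal regularizer is
$$f(y)=Z(\kappa)\big(\|y\|_2-\kappa h_{\mathcal O}(y)\big),\qquad\text{where }\kappa\in(0,1)\text{ minimizes }\big(\kappa^{-1}+(\epsilon-1)\kappa\big)Z(\kappa).$$

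To see this, note that $f$ is invariant under the group, by uniqueness. So $\sup_y[f(y)-s\|x-y\|_2^2]$ takes a constant value $\lambda_0\le\lambda(x)$ for $x\in\mathcal O$. Replace $\lambda$ by $\lambda_0$ on $\mathcal O$ and by $\infty$ elsewhere. This does not decrease $f_{s,\lambda}$ or increase the objective, so it gives another solution of (4). Now set $\kappa=(1+\lambda_0/s)^{-1/2}$ in (19). Unit volume means $2s/\kappa=Z(\kappa)$, and the objective becomes $\frac12(\kappa^{-1}+(\epsilon-1)\kappa)Z(\kappa)$.

For data uniform on $\{\pm e_i\}$, the regularizer is a multiple of $\|y\|_2-\kappa\|y\|_\infty$. For uniformly random rank-one matrices of unit Frobenius norm, it is a multiple of $\|Y\|_F-\kappa\|Y\|_{\mathrm{op}}$. These are differences of norms, a type of penalty also used for sparse recovery [8].

## 6 Conclusion

The robust regularization problem determines a unique star set whenever its value is finite. For norm costs and superlinear costs, the gauge of this set is given explicitly by the solution of a convex program. For powers $p>1$ of a norm, condition (7) is the sharp requirement on the law of $\|x\|$ for the set to be a star body. Several questions remain open.

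- **The Lipschitz endpoint.** Theorem 4.6 identifies $d$ as the critical tail exponent, but does not give the exact condition at that exponent.
- **Directional criteria.** Condition (7) is necessary for data on a ray. A criterion that is necessary and sufficient for each individual $P$ would have to account for how the tail spreads over directions.
- **Sharp stability.** We do not know whether the exponent in Corollary 3.3 can be improved.
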